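# A Square-Root Law for Noiseless Neuromorphic Sampling of Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuromorphic encoder reports the instants at which its input has changed by a contrast threshold $C$. Kamath and Seelamantula showed that a stream of $K$ pulses, filtered by an alias-cancelling kernel, is recovered from these events and the initial value when $C<R/(2K+1)$, where $R$ is the dynamic range of the filtered signal. In this paper, we determine how large the threshold can be when the measurements are exact. For alias-cancelling kernels, $C\le R/(K+2)$ suffices, and $K+2$ is the best constant for that class. Wider kernels change the order of growth. For finite-duration signals and kernels made of at most $B\ge32K$ sinusoids, none faster than the $B$th harmonic, the least ratio $R/C$ that guarantees recovery is of order $\max\{1,K/\sqrt B\}$. Thus a constant-factor increase in bandwidth lowers the required ratio from order $K$ to order $\sqrt K$, which is optimal. No separation of the pulses is assumed. For periodic signals, we obtain $O(\sqrt K\log K)$ with bandwidth $O(K\log K)$, and $51\sqrt K$ with two explicit channels.

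**Index Terms:** neuromorphic sampling, finite rate of innovation, kernel design, Rudin–Shapiro polynomials.

## I. Introduction

Neuromorphic sampling replaces the clock of an analog-to-digital converter by a ladder of equally spaced amplitude levels. An *event* is emitted whenever the input moves from one level to a neighbouring one, and it carries the time and the direction of the move. The spacing $C$ of the ladder is the main design parameter. A coarse ladder asks less of the comparator, but may produce too few events to identify the input.

### A. How Many Levels Does a Sparse Signal Need?

We normalize the observation interval to $[0,2\pi]$ and consider the finite-rate-of-innovation (FRI) signals

$$x(t)=\sum_{k=0}^{K-1}a_k\varphi(t-\tau_k),\qquad a_k\in\mathbb R,\quad 0\le\tau_0<\dots<\tau_{K-1}<2\pi, \tag{1}$$

where the real pulse $\varphi$ is known and $K\ge2$. The encoder observes $f=x*g$ on $[0,2\pi]$, where $g$ is the sampling kernel. Write $R(f)=\max f-\min f$ over this interval. The ratio $R(f)/C$ is, to within one, the number of levels that $f$ spans.

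The main result of Kamath and Seelamantula [1, Proposition 1] guarantees perfect reconstruction when $g$ passes exactly the harmonics $-K,\dots,K$ and

$$0<C<\frac{R(f)}{2K+1}. \tag{2}$$

This spends one level on each unknown. We ask for the least ratio that works for all signals (1), and for kernels that attain it.

### B. Related Literature

FRI sampling is due to Vetterli, Marziliano and Blu [2]. Tur, Eldar and Friedman [3] introduced truncated sums of sinusoids as kernels for finite pulse streams. Time encoding of FRI signals was studied by Alexandru and Dragotti [4], Kamath *et al.* [5], and Naaman *et al.* [6]. In the Fourier-domain schemes [5], [6], a bias or a reference waveform enforces a minimum firing rate. A neuromorphic encoder has neither, so the signal itself must generate the events.

Neuromorphic sampling in shift-invariant spaces is treated in [7]. Qiu and Xie [8] recently characterized stable recovery of bandlimited signals through the geometry of the realized crossing set. Neither work optimizes the threshold for pulse streams, and we know of no earlier improvement of (2).

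Spreading a sparse signal with a pseudorandom filter is familiar from Romberg's random convolution [9]. Our genericity argument is that of Sontag [10] and of the finite witness theorem of Amir *et al.* [11]. The count of sparse zero patterns in Section III-D is modelled on the minrank argument of Golovnev, Regev and Weinstein [12].

### C. Contributions of this Paper

For the kernels of [1], we replace $2K+1$ by the sharp constant $K+2$, and show that no such kernel does better than $K+1$ (Section III-A).

Our main result concerns the class $\mathcal H_B$ of responses made of a constant and at most $B$ sinusoids of frequency at most $B$. Let $\rho_K(h)$ be the ratio $R(f)/C$ beyond which the response $h$ guarantees recovery. Sections III-B and III-C prove that

$$\boxed{\ \frac1{11}\max\Big\{1,\frac K{\sqrt B}\Big\}\ \le\ \inf_{h\in\mathcal H_B}\rho_K(h)\ \le\ 1500\max\Big\{1,\frac K{\sqrt B}\Big\},\qquad B\ge32K.\ } \tag{3}$$

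The encoder and the observation interval are those of [1]. The decoder is still a linear solve followed by Prony's method.

The upper bound in (3) uses non-integer frequencies, so it applies to the finite-duration signal (1) rather than to its periodization. For periodic signals, we attain the exponent $1/2$ up to logarithmic factors in the ratio and the bandwidth (Section III-D), and without them using two channels (Section IV). All results assume exact measurements. Section II collects the preliminaries.

## II. Mathematical Preliminaries

### A. Neuromorphic Sampling

**Definition 1** (Record [1]). Let $t_0=0$ and $C>0$. The events of a continuous function $f$ are the pairs $(t_m,p_m)$ with

$$t_m=\min\{t>t_{m-1}:|f(t)-f(t_{m-1})|=C\},\qquad p_m=\operatorname{sgn}\big(f(t_m)-f(t_{m-1})\big).$$

The *record* of $f$ consists of $f(0)$ and the $L$ events in $(0,2\pi]$.

The record gives the samples $f(t_m)=f(0)+C\sum_{i\le m}p_i$. The points of $f(0)+C\mathbb Z$ are the *levels*. The *stored level* at time $t$ is $f(t_m)$ for the last $t_m\le t$. It differs from $f(t)$ by strictly less than $C$.

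We identify (1) with the measure $\mu=\sum_k a_k\delta_{\tau_k}$ and denote the set of these measures by $\mathcal X_K$. Zero coefficients are allowed. Then $f=\mu*h$, where $h=\varphi*g$ is the *response*. For a positive integer $B$, the class $\mathcal H_B$ consists of the responses

$$h(t)=c_0+\sum_{i=1}^{n}\operatorname{Re}\big(c_ie^{\mathrm j\lambda_it}\big),\qquad n\le B,\quad 0<\lambda_1<\dots<\lambda_n\le B, \tag{4}$$

with $c_0$ real. Put $\hat\mu(\omega)=\sum_ka_ke^{-\mathrm j\omega\tau_k}$. The output $f$ has the form (4) with coefficients $c_0\hat\mu(0)$ and $c_i\hat\mu(\lambda_i)$.

A response is *harmonic* if all $\lambda_i$ are integers. Only harmonic responses arise when $x$ is periodized. The alias-cancelling kernels of [1] give the subclass $\mathcal A_K\subset\mathcal H_K$ in which $n=K$, $\lambda_i=i$, and $c_0,\dots,c_K\ne0$.

Suppose that $\varphi$ is compactly supported and $\hat\varphi$ is nonzero at the frequencies present in $h$. Dividing each coefficient by the corresponding value of $\hat\varphi$ gives a kernel $g$ with response $h$. As in [3], truncating $g$ to a long enough interval does not change $f$ on $[0,2\pi]$.

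**Definition 2** (Critical ratio). A pair $(\mu,C)$ is *ambiguous* if another member of $\mathcal X_K$ produces the same record at threshold $C$. Set

$$\rho_K(h)=\sup\{R(\mu*h)/C:(\mu,C)\text{ is ambiguous}\}.$$

If some nonzero $\mu\in\mathcal X_K$ has a constant output, set $\rho_K(h)=\infty$ instead.

Thus $C<R(f)/\rho_K(h)$ guarantees perfect reconstruction, and no smaller constant does. Condition (2) says that $\rho_K\le2K+1$ on $\mathcal A_K$.

### B. Prony's Method and Exponential Sums

Any $2K$ consecutive Fourier coefficients $\hat\mu(l)$ determine $\mu\in\mathcal X_K$, and Prony's method computes it [2]. By the Vandermonde determinant, $K$ consecutive coefficients vanish only if $\mu=0$. We use four further classical facts.

**(F1)** *Pólya–Szegő* [13, Part III, Problem 206.2]. A nonzero linear combination of $n$ exponentials $e^{\mathrm j\lambda t}$ with $\lambda\in[-B,B]$ has at most $n-1+B|I|/\pi$ zeros in a closed interval $I$.

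**(F2)** *Bohr* [14]. A trigonometric polynomial $w$ whose frequencies all satisfy $|l|\ge N\ge1$ obeys $\|w\|_\infty\le\frac\pi{2N}\|w'\|_\infty$.

**(F3)** *Rudin–Shapiro* [15]. If $M\ge1$ is a power of two, there are explicit signs $\sigma_0,\dots,\sigma_{M-1}$ such that $P(\theta)=\sum_i\sigma_ie^{\mathrm ji\theta}$ satisfies $\|P\|_\infty\le\sqrt{2M}$. Replacing $P$ by $-P$ if necessary, at least half of the signs are $+1$.

**(F4)** *Carathéodory* [16, Chapter 4]. If $z_1,\dots,z_K\in\mathbb C$ are not all zero, a unique positive $\mu\in\mathcal X_K$ has $\hat\mu(l)=z_l$ for $1\le l\le K$. Its mass is minus the least eigenvalue of the Hermitian Toeplitz matrix with first row $(0,z_1,\dots,z_K)$. In particular, the mass is continuous in $z$.

Let $w$ be real and as in (F2), and suppose that $w(t)=\frac1{2\pi}\int_0^{2\pi}\psi(t-s)v(s)\,ds$ for trigonometric polynomials $\psi$ and $v$. Differentiating and using $R(w)\le2\|w\|_\infty$ gives

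$$R(w)\le\frac1{2N}\max_t\int_0^{2\pi}|\psi(t-s)|\,|v'(s)|\,ds. \tag{5}$$

### C. From Variation to Events

Write $V_I(f)=\int_I|f'|$, and $V(f)$ when $I=[0,2\pi]$.

**Lemma 1** (Variation forces events). *Let $f$ have the form (4) with $n$ known frequencies. Let $I\subset[0,2\pi]$ be a closed interval, and put $Z=2n+B|I|/\pi$. If $V_I(f)\ge3ZC$, the record determines the coefficients of $f$.*

*Proof.* By (F1), $f'$ has at most $Z-1$ zeros in $I$. So $I$ splits into at most $Z$ intervals on which $f$ is monotone.

On such an interval $[t',t'']$, the stored level moves by more than $|f(t'')-f(t')|-2C$. Hence $(t',t'']$ contains more than $|f(t'')-f(t')|/C-2$ events. Summing, $I$ contains more than $V_I(f)/C-2Z\ge Z$ events.

The difference of two sums that fit these samples involves at most $2n+1$ exponentials and has more than $Z$ zeros in $I$. It vanishes by (F1). ∎

## III. Kernel-based Neuromorphic Sampling

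### A. Reconstruction with Alias-Cancelling Kernels

*Sufficiency.* Let $h\in\mathcal A_K$. A nonzero $\mu$ has a nonconstant output, because $\hat\mu(1),\dots,\hat\mu(K)$ are not all zero.

Suppose that $R(f)\ge(K+2)C$. Then $f$ attains at least $K+2$ levels. Whenever $f(t)$ is a level, it is the stored level. Since $f(2\pi)=f(0)$, the stored level performs a closed nearest-neighbour walk through at least $K+2$ sites. This takes at least $2K+2$ steps.

The event instants are distinct modulo $2\pi$. They therefore determine the trigonometric polynomial $f$, whose degree is at most $K$. Prony's method then gives $\mu$.

*A family with few events.* For the converse, take $C=1$, $n\in\{K,K+1\}$ and $0<\eta<1$. Let $\mathcal P$ be the $2K$-dimensional space of real trigonometric polynomials of degree at most $K$ that vanish at $0$. It contains

$$u_*(t)=\frac{n-1}2+\frac{n+1-\eta}2\cos(t+\theta),$$

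where $\theta\in(0,\pi)$ is chosen so that $u_*(0)=0$.

The range of $u_*$ is $[-1+\eta/2,\,n-\eta/2]$. It starts downwards and returns to level $0$ without firing. It then fires at the levels $1,\dots,n-1,n-2,\dots,0$. There are $2n-2$ events, the last at $2\pi$.

All level crossings of $u_*$ are transversal. Every $u\in\mathcal P$ near $u_*$ therefore has one crossing near each crossing of $u_*$, and no others. If two such polynomials agree at the event instants of one of them, they have the same events.

For nonzero $u\in\mathcal P$, fact (F4) gives a positive $\mu_u\in\mathcal X_K$ such that $\mu_u*h-u$ is constant. This measure does not depend on $c_0$, and its mass $\alpha(u)>0$ is continuous in $u$. Writing $\bar u$ for the mean of $u$ and comparing means,

$$(\mu_u*h)(0)=c_0\alpha(u)-\bar u. \tag{6}$$

*The case $n=K$.* The members of $\mathcal P$ that agree with $u_*$ at its $2K-2$ event instants form an affine space of dimension at least two. The continuous real function (6) is not injective on any neighbourhood of $u_*$ in this space. So there are ambiguous pairs with $R/C$ arbitrarily close to $K+1-\eta$. Hence $\rho_K(h)\ge K+1$.

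*The case $n=K+1$.* The event instants are $t_1,\dots,t_{2K}=2\pi$, and

$$q(t)=\prod_{m=1}^{2K}\sin\frac{t-t_m}2$$

belongs to $\mathcal P$. Its mean $\bar q$ is analytic in $(t_1,\dots,t_{2K-1})$ and is positive when all of these equal $2\pi$. Thus $\bar q\ne0$ on a dense set.

Evaluation at $2K-1$ distinct points of $(0,2\pi)$ maps $\mathcal P$ onto $\mathbb R^{2K-1}$. We may therefore move the instants slightly and interpolate the same levels. This gives $u$ arbitrarily near $u_*$ whose event instants have $\bar q\ne0$.

For small $\epsilon\ne0$, the polynomial $v=u+\epsilon q$ has the same events as $u$. By (6), the positive measure $\mu_u$ and the negative measure $-\mu_{-v}$ also give the same initial value if

$$c_0=-\frac{\epsilon\bar q}{\alpha(u)+\alpha(-v)}.$$

This number is nonzero, so it defines a response in $\mathcal A_K$. That response has an ambiguous pair with $R/C$ as close to $K+2-\eta$ as we wish. Letting $\eta\to0$ completes the proof of the following result.

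**Proposition 1** (Sharp threshold for alias-cancelling kernels). *For every $h\in\mathcal A_K$, the signal (1) is perfectly recovered from its record whenever*

$$0<C\le\frac{R(f)}{K+2}.$$

*Moreover, $K+1\le\rho_K(h)\le K+2$ for every $h\in\mathcal A_K$, and $\sup_{h\in\mathcal A_K}\rho_K(h)=K+2$.*

### B. Reconstruction with Pilot Kernels

The obstruction above is an output that rises and falls only once. To exclude it, we add a strong *pilot* to the lowpass response:

$$h(t)=\sum_{\omega\in\Omega}\cos\omega t+\epsilon\sum_{l=-K}^Ke^{\mathrm jlt}. \tag{7}$$

The pilot generates the events, and the lowpass term carries the coefficients for Prony's method. Every pilot output must have large variation, and no sparse signal may suppress the pilot.

For the second requirement, call a finite set $\Omega$ *dominating* if there is $A<\infty$ such that

$$\max_{0\le l\le K}|\hat\mu(l)|\le A\max_{\omega\in\Omega}|\hat\mu(\omega)|\qquad\text{for all }\mu\in\mathcal X_K.$$

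For an integer $r\ge1$, divide $[0,2\pi]$ into $r$ equal closed intervals, called *windows*. Maxima over $I$ below run over the windows.

**Lemma 2** (Pilot principle). *Let $\Omega\subset(K,B]$ be dominating, with $K+|\Omega|\le B$. Suppose that every nonzero real sum $w$ of sinusoids with frequencies in $\Omega$ satisfies*

$$R(w)<\kappa\max_IV_I(w). \tag{8}$$

*Then, for all small $\epsilon>0$, the response (7) lies in $\mathcal H_B$ and*

$$\rho_K(h)\le3\kappa Z,\qquad Z=2(K+|\Omega|)+2B/r.$$

*Proof.* Let $\mu\ne0$ and write its output as $f=w+\epsilon v$, following (7). By domination, we can scale $\mu$ so that $\max_\Omega|\hat\mu|=1$. The coefficients of $w$ then lie in a fixed compact set that excludes zero, and those of $v$ are bounded in terms of $A$.

The functional $\kappa\max_IV_I-R$ is Lipschitz in the coefficients and has a positive minimum on that compact set. So (8) holds for $f$ once $\epsilon$ is small, uniformly in $\mu$. By homogeneity, it holds without the scaling. In particular, $f$ is not constant.

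If $R(f)\ge3\kappa ZC$, some window has $V_I(f)>3ZC$. Lemma 1 gives the coefficients of $f$, and hence $\hat\mu(l)$ for $|l|\le K$. These determine $\mu$. ∎

**Lemma 3** (Generic pilots dominate). *For almost every $(\omega_1,\dots,\omega_{2K})\in\mathbb R^{2K}$, the set $\{\omega_1,\dots,\omega_{2K}\}$ is dominating.*

*Proof.* We use divided differences to include the limits in which pulses collide. Let $Y=\mathbb R^K\times S^{K-1}$. For $y=(\tau,b)\in Y$, put

$$e_y(\omega)=\sum_{k=0}^{K-1}b_k\,[\tau_0,\dots,\tau_k]\big(s\mapsto e^{-\mathrm j\omega s}\big).$$

By the Hermite–Genocchi integral formula, this is real-analytic in $(y,\omega)$, including at repeated nodes. If $d$ is the least index with $b_d\ne0$, then $e_y^{(d)}(0)=(-\mathrm j)^db_d$. So $e_y\not\equiv0$.

For distinct nodes, the divided differences form a basis of the span of the point evaluations. Every nonzero $\hat\mu$ is thus a multiple of some $e_y$ with $y$ in the compact set $Y_0=[0,2\pi]^K\times S^{K-1}$.

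Let $F(y,\omega)=|e_y(\omega)|^2$. If $e_y$ vanishes at all the $\omega_i$, there are integers $k_i\ge0$ with

$$\partial_\omega^{k_i}F(y,\omega_i)=0\ne\partial_\omega^{k_i+1}F(y,\omega_i),\qquad 1\le i\le2K.$$

For fixed $(k_i)$, the implicit function theorem expresses $(\omega_i)$ locally as a smooth function of $y$. Since $\dim Y=2K-1$, all such tuples lie in a countable union of null sets.

For any other tuple, $\max_i|e_y(\omega_i)|$ has a positive minimum on $Y_0$, while $\max_{0\le l\le K}|e_y(l)|$ is bounded there. This is domination. ∎

To obtain (8), we keep the blocks of frequencies whose Rudin–Shapiro sign is positive. Every pilot output is then reproduced by convolution with a function of small supremum norm, which rules out an isolated peak.

**Lemma 4** (Rudin–Shapiro pilots). *Let $M$ and $\sigma_i$ be as in (F3), let $N\ge r$ be an integer, and put*

$$\Lambda=\{N+2ri+s:\ \sigma_i=+1,\ s=0,\dots,r-1\}.$$

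*Then (8) holds for the frequencies $\Lambda$ with $\kappa=6r\sqrt{2M}/N$.*

*Proof.* Let $S_r(t)=\sum_{l=0}^{r-1}e^{\mathrm jlt}$ and

$$W(t)=r^{-1}e^{-\mathrm j(r-1)t}S_r(t)S_{2r}(t).$$

The Fourier coefficients of $W$ equal $1$ for $0\le l\le r$ and vanish outside $-r<l<2r$. Hence $e^{\mathrm jNt}P(2rt)W(t)$ has only positive frequencies, and its coefficient at $N+2ri+s$ is $\sigma_i$ for $0\le s<r$. Therefore

$$\psi(t)=2\operatorname{Re}\big(e^{\mathrm jNt}P(2rt)W(t)\big)$$

has coefficient $1$ throughout $\pm\Lambda$, and (5) applies with $v=w$.

We have $|\psi|\le2\sqrt{2M}\,|W|$, and $|W(t)|\le\min\{2r,\pi^2/(rt^2)\}$ for $|t|\le\pi$. In increasing order, the circular distances from any point $t$ to the windows are at least $0,0,\pi/r,2\pi/r,\dots$. Consequently,

$$\sum_I\max_{s\in I}|W(t-s)|\le4r+r\sum_{k\ge1}k^{-2}<6r.$$

Substituting in (5) gives $R(w)<\frac1{2N}\cdot2\sqrt{2M}\cdot6r\cdot\max_IV_I(w)$. ∎

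We now choose the parameters. Let $B\ge32K$, and let $M\ge1$ be the least power of two with $M\ge24K^2/B$. Then

$$M\le\max\{1,48K^2/B\}\le4K.$$

Put $r=\lceil4K/M\rceil$ and $N=\lceil B/2\rceil$. Then $4K\le Mr\le8K$ and $N\ge16K\ge r$. The set $\Lambda$ has at least $Mr/2\ge2K$ elements, and it lies in $[N,N+2Mr-2]\subset(K,B)$.

Keep any $2K$ elements of $\Lambda$. Both sides of (8) are continuous in the frequencies and the coefficients, and by homogeneity the coefficients may be confined to a sphere. The strict inequality therefore survives all small changes of the frequencies. By Lemma 3, almost every such change gives a dominating set $\Omega\subset(K,B)$.

Lemma 2 now yields

$$\rho_K(h)\le\frac{18r\sqrt{2M}}N\Big(6K+\frac{2B}r\Big)\le72\sqrt{2M}\Big(1+\frac{24K^2}{BM}\Big)\le144\sqrt{2M}.$$

Finally, $2M\le\max\{2,96K^2/B\}$, while $144\sqrt{96}<1500$ and $144\sqrt3<250$. This proves the upper bound in (3).

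**Proposition 2** (Perfect reconstruction with few levels). *For all $K\ge2$ and $B\ge32K$, there is a response $h\in\mathcal H_B$ of the form (7) with*

$$\rho_K(h)\le1500\max\{1,K/\sqrt B\}.$$

*For $B=32K$, it can be chosen so that every signal (1) is perfectly recovered whenever*

$$0<C\le\frac{R(f)}{250\sqrt K}.$$

For a compactly supported pulse, $\hat\varphi$ has isolated zeros, which $\Omega$ can avoid. The response is then realized by a compactly supported kernel, provided only that $\hat\varphi(l)\ne0$ for $|l|\le K$. The same proviso is needed in [1].

> **Algorithm 1: Reconstruction with a pilot kernel.**
>
> 1. Form the samples $f(t_m)$ from the record.
> 2. Solve the linear system for the coefficients of $f$ at the frequencies $\pm\Omega$ and $-K,\dots,K$.
> 3. Divide the latter coefficients by $\epsilon$ and apply Prony's method.

### C. A Converse for All Kernels

Let $h\in\mathcal H_B$ with $\rho_K(h)<\infty$. We find a signal with few events, and then a perturbation that leaves its record unchanged.

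*Step 1: a concentrated output.* Fix $K$ distinct locations. As the amplitudes vary, the functions $u=f-f(0)$ form a linear space $U$. Its dimension is $K$, since nonzero signals have nonconstant outputs. Let $\gamma:[0,2\pi]\to\mathbb R^K$ list a basis of $U$.

Apply John's theorem [17] to the convex hull of $\pm\gamma([0,2\pi])$. After a change of basis, $|\gamma(t)|\le1$ for all $t$, and there are finitely many points $s_i$ and weights $\beta_i>0$ with

$$|\gamma(s_i)|=1,\qquad\sum_i\beta_i=1,\qquad\sum_i\beta_i\,\gamma(s_i)\gamma(s_i)^\top=\frac1K\,\mathrm{Id}.$$

Consider the spherical curve $\tilde\gamma=(1,\gamma)/\sqrt{1+|\gamma|^2}$. By Crofton's formula [18], its length is $\pi$ times the mean number of instants at which it meets a uniformly random hyperplane through the origin. By (F1), this number is at most $4B$. Moreover,

$$|\tilde\gamma'|^2=\frac{(1+|\gamma|^2)|\gamma'|^2-\langle\gamma,\gamma'\rangle^2}{(1+|\gamma|^2)^2}\ge\frac{|\gamma'|^2}4.$$

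Hence $\int_0^{2\pi}|\gamma'|\le8\pi B$.

The functions $u_i=\langle\gamma(s_i),\gamma\rangle\in U$ satisfy $u_i(0)=0$ and $u_i(s_i)=1$. By the Cauchy–Schwarz inequality,

$$\sum_i\beta_iV(u_i^2)=2\int_0^{2\pi}\sum_i\beta_i|u_i|\,|u_i'|\le\frac2K\int_0^{2\pi}|\gamma|\,|\gamma'|\le\frac{16\pi B}K.$$

Thus some $u\in U$ satisfies the two open conditions

$$R(u)>0.99,\qquad V(u^2)<51B/K. \tag{9}$$

*Step 2: removing avoidable multiple zeros.* Let $d(t)$ be the least order of vanishing at $t$ among the nonzero members of $U$. Choose $w\in U$ of order exactly $d(t)$ at each zero $t\in[0,2\pi]$ of $u$. This is possible because $U$ is not a finite union of proper subspaces.

Consider a zero $t\in[0,2\pi]$ of $u+\lambda w$.

- If $w(t)\ne0$, the zero is simple unless $-\lambda$ is one of the finitely many critical values of $u/w$.
- If $w(t)=0$, then $t$ is one of the finitely many zeros of $u$. The order is then $d(t)$ for all but at most one $\lambda$.

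Replacing $u$ by $u+\lambda w$ for a suitable small $\lambda$, we keep (9) and ensure that every multiple zero $t$ of $u$ in $[0,2\pi]$ has order $d(t)$.

*Step 3: counting events.* Choose $C$ with

$$10.1\sqrt B/K<C<10.8\sqrt B/K$$

such that no nonzero integer multiple of $C$ is a critical value of $u$ on $[0,2\pi]$. From $t_{m-1}$ to $t_m$, the function $u$ passes between adjacent multiples of $C$, so $u^2$ changes by at least $C^2$. By (9),

$$L\le V(u^2)/C^2<K/2\le K-1.$$

The $L+1$ instants $0,t_1,\dots,t_L$ thus impose fewer than $K$ linear conditions. Some nonzero signal on the fixed locations has an output $v$ that vanishes at all of them. Since $v(0)=0$, we have $v\in U$.

*Step 4: the record does not change.* At each event instant, either $u'(t_m)\ne0$, or $u$ has a zero of order $d(t_m)$. In both cases, $v$ vanishes at $t_m$ to at least the order of $u-u(t_m)$.

On $[t_{m-1},t_m]$, the function $u-u(t_m)$ vanishes only at $t_m$. So $|v|$ is bounded there by a constant multiple of $|u-u(t_m)|$. On the same interval, $u$ stays a positive distance from the opposite level $u(t_{m-1})-p_mC$. On $[t_L,2\pi]$, it stays a positive distance from both levels $u(t_L)\pm C$.

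For small $\epsilon$, the function $u+\epsilon v$ therefore has the same events as $u$. The corresponding outputs $f$ and $f+\epsilon v$ also have the same initial value. We have found an ambiguous pair with

$$\frac{R(f)}C>\frac{0.99K}{10.8\sqrt B}>\frac K{11\sqrt B}.$$

If instead $C>R(u)$, then $L=0$ and the same perturbation argument applies. Hence also $\rho_K(h)\ge1$. This proves the lower bound in (3).

**Proposition 3** (Optimality). *For all $K\ge2$, $B\ge1$ and $h\in\mathcal H_B$,*

$$\rho_K(h)\ge\max\Big\{1,\frac K{11\sqrt B}\Big\}.$$

### D. Reconstruction of Periodic Pulse Streams

For periodic signals the pilot frequencies must be integers, so Lemma 3 is unavailable. We choose them at random instead.

Fix an integer $J\ge1$, and put $n=2JK$ and $\delta=(4n^5)^{-1/J}$. Let $\xi_{n+1},\dots,\xi_{2n}$ be independent Bernoulli variables of mean $\delta$, and let $\Omega=\{l:\xi_l=0\}$.

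**Lemma 5** (Random harmonic pilots dominate). *The set $\Omega$ is dominating with probability at least $2/3$.*

*Proof.* Call a nonzero sequence $(y_l)_{l\in\mathbb Z}$ *admissible* if it satisfies a constant-coefficient linear recurrence of order at most $K$ with nonzero characteristic roots.

It suffices that no admissible sequence vanishes on $\Omega$. Indeed, if $\Omega$ is not dominating, there are $\mu_i\in\mathcal X_K$ with $\max_{0\le l\le K}|\hat\mu_i(l)|=1$ and $\hat\mu_i\to0$ on $\Omega$. Along a subsequence, the unimodular characteristic roots and the initial values converge. The pointwise limit is admissible and vanishes on $\Omega$.

We count the supports of admissible sequences in $\{n+1,\dots,2n\}$. Split this range into $J$ blocks of length $2K$. An admissible $y$ cannot vanish on a whole block. Suppose that its sparsest block starts at $b$ and has $k\ge1$ nonzero entries. The support then has at least $Jk$ elements.

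Let $d\le K$ be the least order of a recurrence for $y$, and put $H_i=(y_{b+i+p+q})_{0\le p,q<d}$. Then $H_i=H_0G^i$ for an invertible companion matrix $G$, and $H_0$ is invertible by the minimality of $d$. So $H_i$ is a nonzero multiple of

$$H_0\big(\operatorname{adj}(H_0)H_1\big)^i\quad(i\ge0),\qquad H_0\big(\operatorname{adj}(H_1)H_0\big)^{-i}\quad(i<0).$$

The matrices $H_0$ and $H_1$ involve only entries of the block. Fix $b$, $d$ and the $k$ positions, which can be done in at most $n^{k+1}$ ways. The support is then given by the zero pattern of $n$ polynomials of degree at most $Kn$ in the $k$ nonzero entries.

By Heintz's bound (see [19]), $n$ polynomials of degree at most $D$ in $k$ complex variables have at most $(1+nD)^k$ zero patterns. Here this is at most $n^{3k}$. So at most $n^{5k}$ supports occur for each $k$. The probability that some support misses $\Omega$ is at most

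$$\sum_{k\ge1}n^{5k}\delta^{Jk}=\sum_{k\ge1}4^{-k}=\frac13.\qquad∎$$

It remains to verify (8). The polynomial

$$\psi(t)=2\sum_{l=n+1}^{2n}(1-\xi_l/\delta)\cos lt$$

has coefficient $1$ on $\pm\Omega$. For fixed $t$, its terms are independent and centred, and each lies in an interval of length at most $2/\delta$. By Hoeffding's inequality, $|\psi(t)|>3\delta^{-1}\sqrt{n\log n}$ has probability at most $2n^{-9/2}$.

Bernstein's inequality gives $\|\psi'\|_\infty\le2n\|\psi\|_\infty$. Hence $\|\psi\|_\infty$ is at most twice the maximum of $|\psi|$ over $13n$ equally spaced points. Since $n\ge4$, we have $26n^{-7/2}<1/2$. Therefore some outcome has both $\Omega$ dominating and

$$\|\psi\|_\infty\le6\delta^{-1}\sqrt{n\log n}.$$

By (5) with $N=n+1$, condition (8) holds with $r=1$ and $\kappa=3\sqrt{n\log n}/(n\delta)$. Lemma 2 applies with $B=2n$ and $Z\le7n$, and gives the following result.

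**Proposition 4** (Perfect reconstruction of periodic streams). *For $K\ge2$, $J\ge1$ and $n=2JK$, there is a harmonic response $h\in\mathcal H_{2n}$ with*

$$\rho_K(h)\le63\,(4n^5)^{1/J}\sqrt{n\log n}.$$

*It is realizable when $\hat\varphi$ is nonzero at the harmonics used.*

Taking $J=\lceil\log K\rceil$ gives the ratio $O(\sqrt K\log K)$ with bandwidth $O(K\log K)$. For fixed $\eta>0$, a fixed $J>5/\eta$ gives the ratio $O_\eta(K^{1/2+\eta})$ with bandwidth $O_\eta(K)$. By Proposition 3, the exponent $1/2$ cannot be lowered at these bandwidths.

## IV. Multichannel Neuromorphic Sampling

We now feed one signal to two encoders. Unlike in the single-input multi-output scheme of [1], the two channels use different kernels. This makes the construction explicit, with neither detuning nor a small weight.

Let $n$ be the power of two with $2K\le n<4K$. Take the signs of (F3) with $M=n$, and set

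$$h^{(1)}(t)=\sum_{l=0}^{n-1}\cos(n+l)t,\qquad h^{(2)}(t)=\sum_{l=0}^{n-1}\sigma_l\cos(n+l)t. \tag{10}$$

Let $f^{(i)}=\mu*h^{(i)}$ and $R=\max_iR(f^{(i)})$. Then $R>0$ for $\mu\ne0$.

Since $\sigma_l^2=1$, the convolution in (5) with $\psi=2h^{(2)}$ maps each output to the other. Also $\|\psi\|_\infty\le2\sqrt{2n}$. Take $w$ in (5) to be the output with the larger range, and $v$ to be the other output. Then

$$R\le\sqrt{2/n}\;V(v).$$

If both thresholds are at most $R/(18\sqrt{2n})$, Lemma 1 applies to $v$ with $B=2n$ and $Z=6n$. It yields $\hat\mu(n),\dots,\hat\mu(2n-1)$, and Prony's method yields $\mu$. Since $18\sqrt{2n}<51\sqrt K$, we have proved the following.

**Proposition 5** (Perfect reconstruction from two channels). *Suppose that $\hat\varphi(l)\ne0$ for $n\le l<2n$. With the responses (10), every signal (1), or its periodization, is perfectly recovered from the two records whenever*

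$$0<C^{(1)},C^{(2)}\le\frac{\max_iR(f^{(i)})}{51\sqrt K}.$$

## V. Conclusions

The number of amplitude levels needed for neuromorphic sampling of $K$ pulses depends on the kernel. Alias-cancelling kernels need a ratio $R/C$ between $K+1$ and $K+2$. For finite-duration signals and $B\ge32K$, the best responses in $\mathcal H_B$ need a ratio of order $\max\{1,K/\sqrt B\}$.

These results concern exact measurements, and they minimize the number of levels rather than the number of events. The weight $\epsilon$ in (7) comes from a compactness argument, and we claim no stability under noise. The constants are not optimized: the bound $250\sqrt K$ improves on $K+2$ only for $K$ above about $6.25\times10^4$.

Three questions remain open: the behaviour for $K<B<32K$, whether the logarithms in the periodic single-channel case are necessary, and how many levels stable recovery requires.
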